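\documentclass[11pt,a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\newcommand{\prob}[1]{{\mathbb P}\!\left( #1 \right)}
\newcommand{\E}{{\mathbb E}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\md}{\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}

\title{Extremal distributions for iid sums on $[0,1]$:\\ three summands, and thresholds up to one}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Let $S_n$ be the sum of $n$ i.i.d.\ random variables on $[0,1]$ with mean $m$, and let $0\le t<nm$.
For $n=2$, Meester found the largest possible value of $\prob{S_n\le t}$ and the distributions that attain it.
We do the same for $n=3$ and all $m$ and $t$, and for every $n\ge 2$ and all $m$ when $t\le1$.
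In both cases every extremal distribution has two or three support points and belongs to a short explicit list,
as Meester conjectured. For arbitrary fixed $n$ and $t$ we deduce the leading term of the maximum as $m\uparrow1$,
with its exact constant.
\end{abstract}

\textbf{Keywords:} sums of iid random variables, tail probabilities, extremal distributions, Hoeffding inequality.

\textbf{AMS Subject Classification:} 60E15.

\section{Two cases of an old problem}

A question from audit sampling, posed in \emph{SIAM Review} in 1986~\cite{siam}, amounts to the following.
\begin{quote}
The random variables $X_1,\dots,X_n$ are i.i.d.\ on $[0,1]$ with mean $m\in(0,1)$, and $S_n$ is their sum.
For $0\le t<nm$, find the supremum $p_n(m,t)$ of $\prob{S_n\le t}$ and the distributions that attain it.
\end{quote}
Such distributions are called \emph{extremal}. Meester~\cite{meester} solved the problem for $n=2$ and
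conjectured a list of candidates for general $n$. This paper extends his solution in two directions:
to any number of summands when $t\le1$, and to three summands for every $t$.

\subsection{The solutions}

A two point distribution with mean $m$ is determined by its support, so its masses are not listed.

\begin{theorem}\label{thm:small}
Let $n\ge2$, $0\le t\le1$ and $t/n<m<1$. Put $m_*=t^2/(n-1-(n-2)t)$. Then
\[
p_n(m,t)=\max\left\{\Bigl(\frac{1-m}{1-t/n}\Bigr)^n,\;Q\right\},
\]
where
\[
Q=\begin{cases}
\Bigl(1-\dfrac mt\Bigr)^{n-1}\Bigl(1+\dfrac{(n-1)m}t\Bigr)&\text{if } m\le m_*,\\[2ex]
\Bigl(\dfrac{n-1}{n-1+t}\Bigr)^{n-1}\dfrac{(1-m)^n}{1-t}&\text{if } m>m_*.
\end{cases}
\]
The first value is attained on $\{t/n,1\}$. The value $Q$ is attained on $\{0,t\}$ if $m\le m_*$, and otherwise
on $\{0,t,1\}$, with masses
\[
\frac{(n-1)(1-m)}{n-1+t}\ \text{ at }0\qquad\text{and}\qquad\frac{t(1-m)}{(1-t)(n-1+t)}\ \text{ at }t .
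\]
No distribution other than these two is extremal.
\end{theorem}

\begin{theorem}\label{thm:three}
Let $n=3$ and $1<t<3m<3$. Then $p_3(m,t)$ is the largest of the applicable values in the table below.
The extremal distributions are exactly the listed ones that give this largest value.
\begin{center}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{lll}
support & range & value\\ \hline
$\{t/3,1\}$ & all & $\bigl(\frac{1-m}{1-t/3}\bigr)^3$\\
$\{(t-1)/2,1\}$ & all & $3q^2-2q^3$, where $q=\frac{2(1-m)}{3-t}$\\
$\{0,t/2\}$ & $2m<t<2$ & $1-(2m/t)^3$\\
$\{t-2,1\}$ & $t\ge2$ & $1-\bigl(1-\frac{1-m}{3-t}\bigr)^3$\\
$\{0,t/2,1\}$ & $t<2$ & $\max\,[\,3w^2-2w^3+3wv^2\,]$\\
$\{0,t-1,1\}$ & $\frac32<t<2$ & $\max\,[\,3w^2-2w^3+3wv(2-2w-v)\,]$
\end{tabular}
\end{center}
In the last two rows the maximum is over all distributions with mean $m$ carried by the three points,
$w$ being the mass at $0$ and $v$ the mass at the middle point.
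\end{theorem}

The mean makes $v$ an affine function of $w$, so each of the last two rows asks for the maximum of a cubic on an
interval. All six supports occur (Section~\ref{sec:compare}). Together the two theorems cover all $m$ and $t$ for $n=3$.

\subsection{Earlier results}

Hoeffding and Shrikhande~\cite{hs} treated two nonnegative summands, which gives part of the case $n=2$.
Meester~\cite{meester} completed that case. From his solution we use the following fact:
\begin{equation}\label{eq:two}
\begin{gathered}
\text{for $n=2$ and $1\le t<2m$, every extremal distribution}\\
\text{has support $\{t/2,1\}$ or $\{t-1,1\}$.}
\end{gathered}
\end{equation}

For $n$ nonnegative i.i.d.\ summands with mean $y\le1/n$, the largest probability that the sum reaches $1$ is
$\max\{1-(1-y)^n,(ny)^n\}$. {\L}uczak, Mieczkowska and \v{S}ileikis~\cite{lms} conjectured this and proved it for
$n=3$. Chi, Sun and Wang~\cite{csw} proved it for all $n$ and found all maximizers.
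With $y=(1-m)/(n-t)$ this determines $p_n(m,t)$ for $t\ge n-1$, and for smaller $t$ when the second term is the larger
one, which requires $t$ to be close to $nm$. The new part of Theorem~\ref{thm:three} therefore lies in the range
$1<t<2$, where both ends of $[0,1]$ matter.

For independent summands with average mean $m>1/n$, not necessarily identically distributed, Dance~\cite{dance} proved
\[
\prob{S_n\le1}\le\max\Bigl\{\Bigl(\frac{1-m}{1-1/n}\Bigr)^{n-1},\ (1-m)^{n-1}\bigl(1+(n-1)m\bigr)\Bigr\}.
\]
This determines $p_n(m,1)$ when the second term is the larger one. At $t=1$, Theorem~\ref{thm:small} shows that for
identical distributions the exponent in the first term can be raised to $n$, and that the bound is then exact for every $m$.
The inequalities of Hoeffding~\cite{hoeffding} and Bentkus~\cite{bentkus} apply to all thresholds but are in general not attained.

The Lagrange conditions used below come from Meester, who derived them from a theorem of Mattner~\cite{mattner}.
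Counting samples by their number of large values is a device also found in \cite{csw} and~\cite{dance}.
Of the results quoted here, only \eqref{eq:two} is used in the proofs.

\subsection{Three simple facts}

\paragraph{Existence.} The distributions on $[0,1]$ with mean $m$ form a weakly compact set, on which
$\prob{S_n\le t}$ is upper semicontinuous. So extremal distributions exist. The Bernoulli distribution shows that
$p_n(m,t)>0$; in particular, no point mass is extremal.

\paragraph{Raising the mean.} A distribution with mean larger than $m$ has $\prob{S_n\le t}<p_n(m,t)$.
Indeed, this probability is less than $1$, so it increases strictly when the distribution is mixed with a point mass
at $0$ to bring the mean down to $m$. Thus \emph{the mean of an extremal distribution cannot be raised without lowering
the probability}.

\paragraph{Rescaling.} Let $a<b$ be the smallest and largest support points of an extremal distribution.
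The map $x\mapsto(x-a)/(b-a)$ turns it into an extremal distribution for the mean $(m-a)/(b-a)$ and the threshold
$(t-na)/(b-a)$, with both $0$ and $1$ in its support.

\section{The Lagrange conditions}

We need Meester's conditions for a slightly wider class of functionals, and include the short proof.

\begin{lemma}\label{lem:lag}
Let $J$ be a compact interval and $T$ a bounded, symmetric, upper semicontinuous function on $J^n$.
For i.i.d.\ $X_i$ with distribution $\mu$, put $\Phi(\mu)=\E\,T(X_1,\dots,X_n)$ and $g(y)=\E\,T(X_1,\dots,X_{n-1},y)$.
\begin{enumerate}
\item[(a)] If $\mu$ maximizes $\Phi$ among all distributions on $J$, then $g=\Phi(\mu)$ on $\supp\mu$.
\item[(b)] If $\mu$ maximizes $\Phi$ among the distributions on $J$ with a given mean $m$ in the interior of $J$,
then there is an affine function $\ell$ with $\ell(m)=\Phi(\mu)$, $g\le\ell$ on $J$, and $g=\ell$ on $\supp\mu$.
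\end{enumerate}
\end{lemma}

\textbf{Proof.} Differentiating $\Phi((1-\epsilon)\mu+\epsilon\rho)$ at $\epsilon=0$ gives
$\int g\,\md\rho\le\int g\,\md\mu=\Phi(\mu)$ for every competitor $\rho$. In (a), point masses show that $g$ lies below
the constant $\ell=\Phi(\mu)$. In (b), the least concave majorant of $g$ equals $\Phi(\mu)$ at $m$; let $\ell$ be a
supporting line there. In both cases $\ell-g$ is nonnegative and has $\mu$-integral zero. It is lower semicontinuous by
Fatou's lemma, so $\{\ell>g\}$ is an open null set and misses the support.~\qed

\section{The case $t\le1$}

The main work is for $t=1$. A sample with $S_n\le1$ contains at most one value above $1/2$.
We therefore need a joint bound on two probabilities for the values in $[0,1/2]$: that $n$ of them have sum at most
$1$, and that $n-1$ of them have sum at most $u\le1/2$.

Let $n\ge3$ and $0\le u\le1/2$, and put
\[
N=n-1,\quad c=(n/N)^n,\quad \lambda_0=\frac1{c-1},\quad \lambda=\lambda_0-\frac un,\quad \kappa=\frac{Nc+1}n .
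\]
The series $\log c=1+\sum_{k\ge1}n^{-k}/(k+1)$ shows that $c$ decreases with $n$. Comparing it termwise with the
series of $-\log(1-\frac1{2n})$ gives
\begin{equation}\label{eq:c}
c>e\,\frac{2n}{2n-1}.
\end{equation}
Hence $\lambda_0<0.582$ and $\kappa>e-\frac e{2n-1}+\frac1n\ge\frac45e+\frac13>\frac52$.
Since $c=27/8$ for $n=3$ and $c=256/81$ for $n=4$, we also have $\lambda>1/4$, and $\lambda>1/3$ for $n\ge4$.

\subsection{A pointwise inequality}

For a list $x$ of numbers in $[0,1/2]$, let $s(x)$ be its sum, let $\Pi(x)=\prod_i(1-x_i)^{-1}$, and let $x^{(k)}$ be
the list without its $k$th entry. For lists of length $n$ define
\[
f(x)=\Pi(x)\,\ind{s(x)\le1},\qquad h(x)=\frac1n\sum_{k=1}^n\Pi(x^{(k)})\,\ind{s(x^{(k)})\le u}.
\]

\begin{lemma}\label{lem:point}
Let $0\le a\le b\le1/2$ and $x\in[a,b]^N$. Put
\[
\bar f=\tfrac23f(x,a)+\tfrac13f(x,b),\qquad \bar h=\tfrac23h(x,a)+\tfrac13h(x,b).
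\]
Then $\bar f\le c$, with equality only if $a=b=1/n$. Moreover,
\begin{equation}\label{eq:point}
\bar h+\lambda\bar f\le c\,(u+\lambda).
\end{equation}
\end{lemma}

\textbf{Proof.} The first claim is clear if $a=b$ or $na>1$. Otherwise let
$\gamma=(b-a)/(1-a)\in(0,1/2]$ and $\tau=(1-na)/(1-a)\in[0,1]$. We have
\begin{equation}\label{eq:gamma}
1-\tfrac23\gamma<e\,(1-\gamma)^{1/\gamma}<1 .
\end{equation}
For the left inequality, the logarithm of the middle term minus that of the left term is
$\gamma\sum_{k\ge1}\bigl((2/3)^k/k-1/(k+1)\bigr)\gamma^{k-1}$. The coefficients with $k\ge2$ are negative, so it is
enough to check $\gamma=1/2$, where the claim is $2/3<e/4$.

By convexity of $-\log(1-y)$ on $[a,b]$, every list in $[a,b]^n$ with sum at most $1$ has
$\Pi\le(1-a)^{-n}(1-\gamma)^{-\tau/\gamma}$. Also $c=(1-a)^{-n}(1-\tau/n)^{-n}\ge(1-a)^{-n}e^\tau$.
With \eqref{eq:gamma} this gives $f<c/(1-\frac23\gamma)\le\frac32c$ on $[a,b]^n$.
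Now $\bar f=(1-\frac23\gamma)f(x,b)$ if $s(x)+b\le1$, and $\bar f=\frac23f(x,a)$ otherwise. In both cases $\bar f<c$.

The proof of \eqref{eq:point} has two cases.

\paragraph{Case 1: $s(x)>u$.} Then $h(x,b)=0$. Let $j$ be the number of nonzero terms in $h(x,a)$; the last term
vanishes, so $j\le N$. Put $v=1/(1-u)$. A list with sum at most $u$ has $\Pi\le v$, so $\bar h\le2jv/(3n)$.
As $\bar f\le c$, we may assume $\bar h>cu$. Then $j\ge1$ and $u(1-u)<2j/(3e(j+1))$. Consequently
\[
u<0.432,\qquad\text{and}\qquad u<1/4\ \text{ if } j\le3 .
\]
Each of the $j$ nonzero terms gives an inequality $\Pi(x,a)(1-x_k)\le v$. One of them yields $\Pi(x,a)\le2v$, and their
product yields $\Pi(x,a)^{j-1}\le v^j$. Since $\Pi(x,b)\le2\Pi(x,a)$,
\[
\bar f\le\tfrac43\delta v,\qquad\text{where $\delta=2$ if $j=1$, and $\delta=v^{1/(j-1)}$ if $j\ge2$.}
\]
Because $\frac43\delta v\ge1$, we have $c(u+\lambda)-\frac43\delta v\lambda\ge1+\lambda_0-\frac43\delta v\lambda_0+\kappa u$.
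It therefore suffices to show
\begin{equation}\label{eq:theta}
\theta v\le1+\lambda_0+\tfrac52u,\qquad\text{where }\theta=\frac{2j}{3n}+\frac43\delta\lambda_0 .
\end{equation}

For $j=1$, the inequality $\theta\le1+\lambda_0$ is equivalent to $c\ge\frac83+\frac{10}{9n-6}$, which follows
from~\eqref{eq:c}. Also $(1+\lambda_0)(v-1)\le1.582\cdot\frac43u\le\frac52u$. This gives~\eqref{eq:theta}.

For $j\ge2$, inequality \eqref{eq:theta} becomes stronger as $\lambda_0$ grows, so we may replace $\lambda_0$ by $0.582$.
Then $\theta\le\frac{2j}{3(j+1)}+0.776\,\delta$. If $j=2$ or $3$, then $\delta\le(4/3)^{1/(j-1)}$ and $\theta<1.48$.
If $j\ge4$, then $v<1.761$, so $\delta\le1+0.761/(j-1)$ and
\[
\theta<1.443+\frac{0.591}{j-1}-\frac{0.666}{j+1}=1.443+\frac{1.257-0.075j}{j^2-1}<1.51 .
\]
Finally, $1.51/(1-u)\le1.582+2.5u$ holds at $u=0$ and at $u=0.432$, hence in between by convexity.

\paragraph{Case 2: $s(x)\le u$.} Now $a\le u/N$. Put
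\[
\psi=-\frac{\log(1-b)}b=\sum_{k\ge0}\frac{b^k}{k+1},\qquad V=e^{\psi u},\qquad
\varphi=\frac{2/3}{1-u/N}+\frac{1/3}{1-b},
\]
with $\psi=1$ for $b=0$. A list with entries in $[0,b]$ and sum at most $u$ has $\Pi\le V$.
Consider the two terms of $n\bar h$ in which $x_k$ is omitted. If the one containing $b$ is nonzero, their sum is at most
$(1-b)\varphi V$. Otherwise it is at most $\frac23V\le(1-b)\varphi V$. Thus
\[
\bar f\le F:=\varphi V,\qquad \bar h\le H:=\frac Vn+\frac Nn(1-b)F .
\]
We prove $H+\lambda F\le c(u+\lambda)$ for all $(u,b)\in[0,1/2]^2$.

The right side is affine in $u$, and the left side is convex in $u$. To see the latter, write it as $V/n+\omega F$ with
$\omega=\lambda+(1-b)N/n$. Since $\varphi$ is increasing and convex in $u$, we have $F''\ge\psi F'\ge0$. Hence
$(\omega F)''\ge(\psi\omega-2/n)F'$, and
\[
\psi\omega\ge\tfrac14+\tfrac23(1+\tfrac b2)(1-b)\ge\tfrac14+\tfrac23\cdot\tfrac58=\tfrac23\ge\tfrac2n .
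\]
So only $u=0$ and $u=1/2$ need checking. For fixed $u$, the quotient $(H+\lambda F)/V$ is convex in $b$.

Let $u=0$, so that $V=1$. At $b=0$ both sides equal $1+\lambda_0$. At $b=1/2$ the inequality reduces to
$1/n+\lambda_0\le1$, which holds.

Let $u=1/2$. Then $V\le5/(3-b)$. Indeed, $\psi/2+\log\frac{3-b}5$ has second derivative at least
$\frac13-\frac4{25}>0$, is negative at $b=0$, and vanishes at $b=1/2$. Replace $V$ by $5/(3-b)$ in $F$ and $H$.
The reciprocal of this bound is affine in $b$, so it remains to verify
\begin{equation}\label{eq:corner}
H\le\tfrac12c+\lambda(c-F)
\end{equation}
at $b=1/2$ and $b=0$. As $\lambda>1/4$, it is sufficient that $F\le c$ and $4H+F\le3c$.

At $b=1/2$ we have $F=\frac83+\frac4{3(2n-3)}$, $H\ge F/2$ and
\[
4H+F=8+\frac{28n-32}{3n(2n-3)} .
\]
This is less than $3c$. For $n=3$ the comparison is $9.92\ldots<10.125$, and for $n=4$ it is $9.33\ldots<9.48\ldots$.
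For $n\ge5$ the expression is at most $8+\frac{28}{3(2n-1)}<\frac{6en}{2n-1}$, and \eqref{eq:c} applies.
Since $H\ge F/2$, it follows that $F\le c$ as well.

At $b=0$ we have $H\le F=\frac53\bigl(1+\frac2{3(2n-3)}\bigr)$. For $n=3$, $F=55/27<c$ and $4H+F=785/81<3c$.
For $n\ge4$, $F\le\frac53\cdot\frac{2n}{2n-1}<\frac58c$, and \eqref{eq:corner} follows from $\lambda>1/3$.~\qed

\medskip

The Lagrange conditions turn this into an inequality for all distributions on $[0,1/2]$.

\begin{lemma}\label{lem:AB}
Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with a distribution $\nu$ on $[0,1/2]$. Put
\[
A=\E f(\xi_1,\dots,\xi_n),\qquad B(u)=\E\bigl[\Pi(\xi_1,\dots,\xi_N)\,\ind{\xi_1+\dots+\xi_N\le u}\bigr].
\]
Then $A\le c$, with equality only if $\nu$ is the point mass at $1/n$. Moreover, $B(u)\le cu+\lambda(c-A)$ for
$0\le u\le1/2$.
\end{lemma}

\textbf{Proof.} Fix $u$. We have $B(u)+\lambda A=\E(h+\lambda f)$, and $h+\lambda f$ is bounded, symmetric and upper
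semicontinuous. So some $\nu$ maximizes this expectation. Let $a$ and $b$ be its smallest and largest support points.
By Lemma~\ref{lem:lag}(a), the expectation is unchanged when $\xi_n$ is replaced by $a$ or by $b$. It therefore equals
$\E(\bar h+\lambda\bar f)\le c(u+\lambda)$. The same argument, applied to an arbitrary maximizer of $\E f$, proves the
claims about $A$.~\qed

\subsection{The threshold $t=1$}

For $n=2$ see \eqref{eq:two}. Let $n\ge3$ and $C=\max\{c,\,1+nm/(1-m)\}$. Theorem~\ref{thm:small} asserts that
$\prob{S_n\le1}\le C(1-m)^n$, with equality possible only for the supports $\{1/n,1\}$ and $\{0,1\}$.

Write the distribution as $\zeta+\eta$, with $\zeta$ carried by $[0,1/2]$ and $\eta$ by $(1/2,1]$. We may assume
$\zeta\ne0$. Let $q$ be the mass of $\eta$.

Suppose first that $q\ge m$. Then $\prob{S_n\le1}$ is at most the probability that a binomial $(n,q)$ variable is at most
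$1$, and so at most $(1-m)^n+nm(1-m)^N$. Equality requires $q=m$, that is,
$\int x\,\zeta(\md x)=\int(1-y)\,\eta(\md y)$. It also requires $Nb\le1-y$ for $\eta$-almost all $y$, where
$b=\max\supp\zeta$. Together these give $Nbm\le b(1-m)$. Since $nm>1$, we get $b=0$, and then $\eta$ is concentrated at $1$.

Now suppose that $q<m$. Put
\[
Z=\int(1-x)\,\zeta(\md x),\qquad U=\frac1Z\int(1-y)\,\eta(\md y),\qquad\nu(\md x)=\frac{1-x}Z\,\zeta(\md x).
\]
Then $1-m=Z(1+U)$ and, in the notation of Lemma~\ref{lem:AB},
\[
\prob{S_n\le1}=Z^n\Bigl(A+\frac nZ\int B(1-y)\,\eta(\md y)\Bigr).
\]
Let $\sigma=\min\{1,\lambda_0(c-A)\}\in[0,1]$. Then
\[
A\le(1-\sigma)c+\sigma,\qquad B(u)\le(1-\sigma)cu+\sigma(1+\kappa u).
\]
For $\sigma<1$ this restates Lemma~\ref{lem:AB}. For $\sigma=1$ it follows from $A\le1$ and $B(u)\le1/(1-u)\le1+2u$. Therefore
\[
\prob{S_n\le1}\le Z^n\Bigl[(1-\sigma)\,c\,(1+nU)+\sigma\Bigl(1+\frac{nq}Z+\kappa nU\Bigr)\Bigr].
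\]
Since $nq/Z<nm/Z\le(C-1)(1+U)$ and $\kappa n\le NC+1$, the factor multiplying $\sigma$ is strictly less than $C(1+nU)$. Hence
\[
\prob{S_n\le1}\le CZ^n(1+nU)\le C(1-m)^n .
\]
Equality forces $\sigma=0$ and $U=0$. Then $\zeta$ is concentrated at $1/n$ and $\eta$ at $1$.

\subsection{Thresholds $t<1$}

For $t=0$ the theorem follows from $\prob{X_1=0}\le1-m$. Let $0<t<1$ and let $\mu$ be extremal. It has no mass in
$(t,1)$, since moving such mass to $1$ would raise the mean. Its conditional distribution $\mu'$ on $[0,t]$ maximizes
$\prob{S_n\le t}$ among the distributions on $[0,t]$ with the same mean $m'$. Here $m'<t$, because $p_n(m,t)>0$.

If $m'\le t/n$, replacing $\mu'$ by the point mass at $t/n$ lowers neither the mean nor the probability. So $m'=t/n$ and
$S_n\le t$ almost surely under $\mu'$, which means that $\mu'$ is that point mass. If $m'>t/n$, the case $t=1$ shows that
$\mu'$ has support $\{t/n,t\}$ or $\{0,t\}$. The first is impossible, since the atom at $t$ could be moved to $1$.

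It remains to optimize over distributions carried by $\{0,t,1\}$. If the masses at $0$ and $t$ are $w$ and $v$, then
$w+(1-t)v=1-m$, and $w$ ranges from $\max\{0,1-m/t\}$ to $1-m$. The probability is
\[
w^n+nw^{n-1}v=\frac{w^{n-1}\bigl(n(1-m)-(n-1+t)w\bigr)}{1-t}.
\]
It increases strictly up to $w_0=(n-1)(1-m)/(n-1+t)$ and decreases strictly afterwards. The best choice is thus
$w=\max\{w_0,1-m/t\}$, and $w_0>1-m/t$ exactly when $m>m_*$. This proves Theorem~\ref{thm:small}.~\qed

\section{The case $n=3$}

The notation of the previous section is no longer in force. By rescaling, the main task is to find the extremal
distributions whose support contains both end points.

\begin{proposition}\label{prop}
Let $n=3$ and $t>1$, and let an extremal distribution have $0$ and $1$ in its support. Then one of the following holds:
$t=2$ and the support is $\{0,1\}$; $t<2$ and the support is $\{0,t/2,1\}$; $3/2<t<2$ and the support is $\{0,t-1,1\}$.
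\end{proposition}

The proof occupies the next three subsections. If $t>2$, all values below $t-2$ could be raised to $t-2$ without loss.
So $t\le2$. Put
\[
L=\frac1{3-t}\in(\tfrac12,1],\qquad d=1-L,\qquad Y_i=L(1-X_i),\qquad x=\E Y_1<\tfrac13 .
\]
The distribution $\mu$ of the $Y_i$ has $0$ and $L$ in its support. It maximizes $P=\prob{Y_1+Y_2+Y_3\ge1}$ among the
distributions on $[0,L]$ with mean $x$. Let $W=Y_1+Y_2$. By Lemma~\ref{lem:lag}(b),
\begin{equation}\label{eq:lag}
g(y):=\prob{W\ge1-y}\le\alpha+\beta y\quad\text{on $[0,L]$, with equality on $\supp\mu$,}
\end{equation}
and $P=\alpha+\beta x$. In particular $\alpha=\prob{W\ge1}$ and $\alpha+\beta L\le1$.

\subsection{One large atom}

We first show that $\mu$ has no mass in $[1/2,L)$. Otherwise its restriction to $[1/2,L]$ is not concentrated at one point.
Multiplying this restriction by a suitable affine function gives a signed measure $\rho$ with total mass $1$ and first
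moment $x$. For small $\epsilon>0$, $(1-\epsilon)\mu+\epsilon\rho$ is a probability distribution with mean $x$.
By \eqref{eq:lag}, $\int g\,\md\rho=P$. Also, any two values in $[1/2,L]$ have sum at least $1$. The new distribution
therefore gives the probability
\[
(1-\epsilon)^3P+3\epsilon(1-\epsilon)^2P+3\epsilon^2(1-\epsilon)+\epsilon^3=P+(1-P)(3\epsilon^2-2\epsilon^3)>P,
\]
a contradiction.

Thus $\mu$ consists of an atom of mass $w>0$ at $L$ and a measure $\zeta$ of mass $z=1-w>0$ carried by $[0,1/2)$.
Let $\xi$ be the mean of $\zeta/z$, so that $L-x=z(L-\xi)$. We claim that
\begin{equation}\label{eq:xi}
\xi\le\tfrac34d .
\end{equation}
From $1-\alpha\ge z^2$ and $\alpha+\beta L\le1$, followed by the inequality of arithmetic and geometric means,
\[
1-P\ge\Bigl(1-\frac xL\Bigr)z^2=\frac{(L-x)^3}{L(L-\xi)^2}\ge\Bigl(\frac{L-x}{L-2\xi/3}\Bigr)^3 .
\]
If $\xi>3d/4$, then $x>d/2$, and there is a distribution on $\{d/2,L\}$ with mean $x$. Under it, every triple containing
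$L$ has sum at least $1$. So the sum falls short of $1$ with probability at most $((L-x)/(L-d/2))^3<1-P$.
This contradiction proves~\eqref{eq:xi}.

If $t=2$, then $d=0$, so $\xi=0$ and the proposition holds. From now on $d>0$. Let $r=\max\supp\zeta\le1/2$.

\subsection{The remaining support lies below $1/3$}

Suppose that $r\ge1/3$. The distribution on $\{0,1/2\}$ with mean $x$ gives the probability
\[
P_0=12x^2-16x^3=4x^2+8x^2(1-2x).
\]
We reach a contradiction by showing that $P<P_0$.

Let $v=\zeta([d,1/2))$. Then $\alpha=w^2+2wv$, and $v\le3z/4$ by \eqref{eq:xi} and Markov's inequality.
Also $\beta L=\prob{d\le W<1}>0$, since $0$ and $L$ lie in the support.

\begin{lemma}\label{lem:alpha}
If $r\ge1/3$, then $r\ge L-1/2$ and $\alpha\le4x^2$.
\end{lemma}

\textbf{Proof.} We have $x=Lw+z\xi$ and the identity
\[
(Lw+\delta v)^2-\delta(2L-\delta)\alpha=\bigl((L-\delta)w-\delta v\bigr)^2 .
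\]
For the second claim it therefore suffices to find $\delta>0$ with $z\xi\ge\delta v$ and $\delta(2L-\delta)\ge1/4$.
If $d\ge1/6$, take $\delta=d$; in that case also $L-1/2\le1/3\le r$.

Let $d<1/6$. Write $M$ and $K$ for the $\zeta\otimes\zeta$ measures of the pairs with sum at least $1-r$ and at least $d$,
respectively. Note that $K>0$, as $r>d$. By \eqref{eq:lag},
\[
K-M=g(L)-g(r)=\beta(L-r),\qquad M\ge g(r)-g(d)\ge\beta(r-d).
\]
Hence
\begin{equation}\label{eq:MK}
\frac MK\ge\frac{r-d}{L-d}\ge\frac{1/3-d}{1-2d}\ge\frac14 .
\end{equation}
Suppose that $r<L-1/2$, that is, $1-2r>2d$. By \eqref{eq:xi}, $k=\zeta([1-2r,1/2))$ is less than $3z/8$.
But $M\le k^2$ and $K\ge k(2z-k)$, so $M\le\frac3{13}K$, contrary to~\eqref{eq:MK}. Thus $r\ge L-1/2=1/2-d$.

Integrating the sum of a pair against $\zeta\otimes\zeta$ and using \eqref{eq:MK} now gives
\[
2z^2\xi\ge dK+(L-r)M\ge K\,\frac{r(1-r)-d^2}{1-2d}\ge K\,\frac{1/4-2d^2}{1-2d}\ge K\,\frac{1+d}4 .
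\]
Since $K\ge v(2z-v)\ge\frac54vz$, we may take $\delta=5(1+d)/32$. Then $\delta(2L-\delta)$ is a concave quadratic in $d$,
and it exceeds $0.27$ at both $d=0$ and $d=1/6$.~\qed

\medskip

By \eqref{eq:lag}, the events $\{W\ge1\}$, $\{1-r\le W<1\}$ and $\{d\le W<1-r\}$ have the probabilities
\begin{equation}\label{eq:three}
\alpha,\qquad\beta r,\qquad\beta(L-r).
\end{equation}

\paragraph{Case 1: $L\ge3/5$.} By \eqref{eq:three}, $2x=\E W\ge\alpha+\beta\,(Ld+r(L-r))$.
As $L-1/2\le r\le1/2$, we have $r(L-r)\ge\frac12(L-\frac12)$. Hence
\[
\alpha+\beta I\le2x,\qquad\text{where }I=\tfrac14+(L-\tfrac12)d>\tfrac14 .
\]
If $x\le I$, then Lemma~\ref{lem:alpha} gives
\[
P\le\Bigl(1-\frac xI\Bigr)\alpha+\frac{2x^2}I\le4x^2+\frac{2x^2(1-2x)}I<P_0 .
\]
If $x>I$, interpolating between $\alpha+\beta I\le2x$ and $\alpha+\beta L\le1$ gives
\[
1-P\ge(1-2x)\Bigl(1-\frac{x-I}{L-I}\Bigr),\qquad\text{whereas}\qquad1-P_0=(1-2x)\bigl(1-8x(x-\tfrac14)\bigr).
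\]
So $P<P_0$ follows from
\[
\frac{x-I}{x-1/4}\le1-12(I-\tfrac14)\le2(L-I)<8x(L-I).
\]
The outer inequalities use $1/4<x<1/3$. The middle one is equivalent to $\frac32-2L\le10(L-\frac12)d$.
This is clear for $L\ge3/4$. For $3/5\le L\le3/4$ the left side is at most $0.3$ and the right side at least $0.4$.

\paragraph{Case 2: $L<3/5$.} Put $q=2x$ and $\Gamma=\E(2W-1)_+$. By \eqref{eq:three},
\[
2q-\Gamma=\E\min\{2W,1\}\ge\alpha+\beta\bigl(r+2d(L-r)\bigr)>\alpha+\beta/2,
\]
because $r+2d(L-r)=\frac12+2(L-\frac12)(r-L+\frac12)$ and $r\ge\frac13>L-\frac12$. Therefore
\[
P<(1-q)\alpha+q(2q-\Gamma)=P_0+q(q^2-\Gamma)-(1-q)(q^2-\alpha).
\]
We have $\Gamma\ge2q-1$, that is, $q^2-\Gamma\le(1-q)^2$. We will also show that
\begin{equation}\label{eq:Gamma}
q^2-\Gamma\le(q-\alpha/q)^2 .
\end{equation}
Since $\alpha\le q^2$, the geometric mean of these two bounds gives $q(q^2-\Gamma)\le(1-q)(q^2-\alpha)$, and so $P<P_0$.

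To prove \eqref{eq:Gamma}, let $h=w+\min\{v,w\}$. Using independent randomization if necessary, choose for $i=1,2$ an
event $G_i$ of probability $h$, made up of $\{Y_i=L\}$ and part of $\{d\le Y_i<1/2\}$, so that the pairs
$(Y_i,\mathbf 1_{G_i})$ are i.i.d. Then
\[
q\ge\E[2Y_1;G_1]\ge2Lw+2d\min\{v,w\}\ge h .
\]
It follows that
\[
\Gamma\ge\E[2W-1;\,G_1\cup G_2]=2qh+2(1-h)\,\E[2Y_1;G_1]-(2h-h^2)\ge2qh-h^2 .
\]
Thus $q^2-\Gamma\le(q-h)^2$, which implies \eqref{eq:Gamma} if $\alpha\le qh$. This covers the case $v\le w$, where
$\alpha\le h^2$.

In the remaining case $v>w$ and $\alpha>2qw$. Then $w+2v>2q$, so $v>2q/3$. Counting the pairs with $W\ge1$ and the pairs
with both values in $[d,1/2)$, and using $d>2/5$, we find
\[
\Gamma\ge\alpha+(4d-1)v^2\ge\alpha+\tfrac14q^2\ge2\alpha-\alpha^2/q^2 .
\]
This is \eqref{eq:Gamma} again. Both cases are contradictory, and so $r<1/3$.

\subsection{Reduction to two summands}

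Three values drawn from $\zeta$ cannot reach the sum $1$. If $Z_1,Z_2$ are independent with distribution $\zeta/z$, then
\[
P=3w^2-2w^3+3wz^2\,\prob{Z_1+Z_2\ge d}.
\]
When $\zeta/z$ is replaced by another distribution on $[0,L]$ with mean $\xi$, the right side remains a lower bound for the
new probability. Hence $\zeta/z$ maximizes $\prob{Z_1+Z_2\ge d}$ among these distributions.

We have $\xi>0$, since otherwise the atom at $L$ could be moved to $1/2$, raising the mean of $X_1$.
We have $\xi<d/2$, since otherwise the maximum would be $1$, which is impossible with $0\in\supp\zeta$.
Now $Z_1+Z_2\ge d$ is equivalent to $(1-Z_1/L)+(1-Z_2/L)\le t$. By \eqref{eq:two}, the support of $1-Z_1/L$ is
$\{t/2,1\}$ or $\{t-1,1\}$. In the second case $d=r<1/3$, which means $t>3/2$. This proves Proposition~\ref{prop}.~\qed

\subsection{Locating the end points}

We now prove Theorem~\ref{thm:three}. Take an extremal distribution with smallest and largest support points $a<b$, and
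let $t'=(t-3a)/(b-a)$. Apply Theorem~\ref{thm:small} or Proposition~\ref{prop} to the rescaled distribution. There are
either two or three support points.

\paragraph{Two support points.} Then $t'\in\{0,1,2\}$. Stretching the distribution away from $t/3$ preserves the event
$S_3\le t$ and raises the mean, so $a=0$ or $b=1$ (compare \cite[Section~1.3]{meester}).
Solving $(3-t')a+t'b=t$ with $t>1$ gives the first four rows of the table.

\paragraph{Three support points $a<y<b$.} Call a triple \emph{good} if its sum is at most $t$.
Suppose that the points can be moved linearly in both directions, with fixed masses, so that good triples stay good.
The mean cannot be raised, so it is constant along that line. There are three types to consider.

\emph{Type 1: $2a+y=t$.} The good triples are $(a,a,a)$ and $(a,a,y)$, up to order. As $t>1$, we have $a>0$.
Move $(a,y)$ to $(a+s,y-2s)$ until the two points meet at $t/3$. The mean is unchanged and $(y,y,y)$ has become good.
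So this type is not extremal.

\emph{Type 2: $a+y+b=t$ and $t'>3/2$.} The good triples are those that, when sorted, lie coordinatewise below $(a,y,b)$.
If $a>0$, move $(a,y)$ to $(a+s,y-s)$ until they meet; then $(y,y,y)$ becomes good.
If $b<1$, move $(y,b)$ to $(y+s,b-s)$ until they meet; then $(a,b,b)$ becomes good.
Hence the support is $\{0,t-1,1\}$, with $3/2<t<2$.

\emph{Type 3: $a+2y=t$ and $1<t'<2$.} The good triples lie below $(a,y,y)$ or $(a,a,b)$, and $2a+b<t$.
If $b<1$ it could be raised, so $b=1$. If $a>0$, move $(a,y)$ to $(a+2s,y-s)$ until $2a+b=t$. At that moment
$y=(a+b)/2$. We obtain an extremal three point distribution with rescaled threshold $1$, contrary to
Theorem~\ref{thm:small}. Hence the support is $\{0,t/2,1\}$, with $t<2$.

\medskip

Every extremal distribution thus appears in the table. Counting good triples gives the listed values, each of which is
attained by a distribution with mean $m$. This proves Theorem~\ref{thm:three}.~\qed

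\subsection{Comparing the candidates}\label{sec:compare}

Evaluating the table at the following points shows that each of the six supports is extremal somewhere.
The values are rounded.
\begin{center}
\begin{tabular}{llll}
$t$ & $m$ & extremal support & $p_3(m,t)$\\ \hline
$1.5$ & $0.9$ & $\{(t-1)/2,1\}$ & $0.0486$\\
$1.9$ & $0.65$ & $\{t/3,1\}$ & $0.8697$\\
$1.9$ & $0.9$ & $\{0,t/2\}$ & $0.1497$\\
$1.9$ & $0.928$ & $\{0,t/2,1\}$ & $0.0681$\\
$1.9$ & $0.95$ & $\{0,t-1,1\}$ & $0.0342$\\
$2.5$ & $0.95$ & $\{t-2,1\}$ & $0.2710$
\end{tabular}
\end{center}

\section{The conjecture: two cases confirmed}

The candidates in Conjecture~1 of~\cite{meester} have the following supports, for integers $j$, $k$ and $l$:
\begin{itemize}
\item $\{(t-j)/(n-j),1\}$ with $0\le j\le t$;
\item $\{0,t/j\}$ with $t<j<t/m$;
\item $\{0,(t-l)/k,1\}$ with $0\le l<t<l+k\le n-1$, the masses satisfying the Lagrange conditions.
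\end{itemize}
All extremal distributions in Theorems~\ref{thm:small} and~\ref{thm:three} are of this form.
So the conjecture holds for $n=3$, and for every $n\ge2$ when $t\le1$.

\subsection{Other thresholds}

For $n\ge4$ and $1<t<n-1$ we do not determine the extremal distributions. Theorem~\ref{thm:small} does, however, give the
leading term of $p_n(m,t)$ for large means at every threshold. For $0\le\theta<1$ put $R_1(\theta)=1/(1-\theta)$ and
\[
R_k(\theta)=\max\Bigl\{\Bigl(1-\frac\theta k\Bigr)^{-k},\ \frac1{1-\theta}\Bigl(\frac{k-1}{k-1+\theta}\Bigr)^{k-1}\Bigr\},
\qquad k\ge2 .
\]

\begin{corollary}
Fix $n\ge1$ and $0\le t<n$, and let $k=n-\lfloor t\rfloor$ and $\theta=t-\lfloor t\rfloor$. Then
\[
\lim_{m\uparrow1}\frac{p_n(m,t)}{(1-m)^k}=\binom nk R_k(\theta).
\]
\end{corollary}

\textbf{Proof.} Put $\epsilon=1-m$ and $Y_i=1-X_i$. The event $S_n\le t$ is $\sum_iY_i\ge k-\theta$.
By Theorem~\ref{thm:small}, or by Markov's inequality if $k=1$, we have $p_k(m,\theta')=R_k(\theta')\epsilon^k$ for each
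fixed $\theta'\in[0,1)$ and all small $\epsilon$.

For the upper bound fix $0<\eta<1-\theta$. If $\sum_iY_i\ge k-\theta$, then either some $k$ of the $Y_i$ have sum at least
$k-\theta-\eta$, or some $k+1$ of them exceed $\eta/n$. By Markov's inequality and independence,
\[
p_n(m,t)\le\binom nk R_k(\theta+\eta)\,\epsilon^k+\binom n{k+1}\Bigl(\frac{n\epsilon}\eta\Bigr)^{k+1}.
\]
Divide by $\epsilon^k$, let $\epsilon\downarrow0$, and then let $\eta\downarrow0$.

For the lower bound use an extremal distribution for $k$ summands and threshold $\theta$, carried by $\{\theta,1\}$ if $k=1$.
It has $\prob{Y_1>0}=O(\epsilon)$. Each set of $k$ variables reaches the sum $k-\theta$ with probability
$R_k(\theta)\epsilon^k$, and can do so only if all its members are positive. Two different sets therefore do so together
with probability $O(\epsilon^{k+1})$. Bonferroni's inequality completes the proof.~\qed

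\end{document}
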